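# Self-Calibrated Inference on Admissible Sets: Optimal Coverage Without a Known Smoothness Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Set membership regression guarantees its uncertainty bounds when a smoothness constant is known. In practice the constant is estimated from the same samples and multiplied by a safety factor $1+\eta$, and the guarantee is lost. We prove a replacement guarantee for the tightest admissible sets under a Lipschitz Hessian, and for their linear programming relaxation. For every function, smooth or not, and every sampling distribution, the bounds built from $n$ independent samples miss a new one with probability at most $C(1+1/\eta)/n$, where $C$ depends only on the dimension. This order is optimal from dimension two onwards. Without a safety factor, the worst-case miss probability does not tend to zero. The proof turns the finiteness principle of Whitney extension theory, which loses a large constant factor, into a stability statement that loses only $1+\eta$. Under noise with a known tight bound, we obtain a band that covers an arbitrary latent function outside a set of vanishing measure, and whose width adapts to every Hölder exponent up to three.

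## 1. Introduction

Set membership regression reports every value at a query point that the samples and a regularity assumption leave possible. Nonlinear set membership [1] and kinky inference [2] do so for Lipschitz functions. The method Diona of Sabug and Kerrigan [3] accounts for curvature by assuming a Lipschitz Hessian with constant $L_H$.

This constant is rarely known. The usual remedy takes the smallest constant that the data do not falsify, and enlarges it. In [3] a local estimate is multiplied by 2.5, and the coverage exceeds 95% on four of six benchmarks. Its authors point out that their guarantees then no longer apply. Estimating $L_H$ better does not remove the difficulty, because finitely many samples give no upper bound on it.

Earlier analyses of estimated constants include asymptotic results for Lipschitz interpolation [2, 4]. Finite-sample guarantees follow from scenario theory when a bounded number of samples determines the fitted model [5, 6, 7]. This covers the Lipschitz case, where two samples determine the estimate. For higher smoothness, the finiteness principles of Fefferman [8] and of Fefferman, Israel and Luli [9] show that boundedly many samples determine the least constant up to a large factor. Fefferman and Klartag [10] showed that such a factor cannot in general be brought close to one.

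We show that every safety factor above one nevertheless works. The contributions are as follows.

- We prove a distribution-free miss probability of order $(1+1/\eta)/n$, with exponential tails. No data are held out and the true function need not be smooth (Theorem 1).
- We prove a matching lower bound. It applies to every method that is as tight as one that is given $(1+\eta)L_H$ (Theorem 2).
- Under tight bounded noise, we pass from covering measurements to covering the latent function, with adaptive width (Theorem 3).
- For the looser sets of Diona, we give a calibration with a small explicit constant (Section 4).

### Notation

The region $\mathcal R\subset\mathbb R^D$ is closed and convex, with nonempty interior. We write $[F]$ for the Lipschitz constant of $\nabla^2F$ on $\mathcal R$, from the Euclidean to the spectral norm. A *triple* is a value, a gradient and a Hessian at a point. We identify it with a quadratic polynomial, which has $p=1+D+D(D+1)/2$ coefficients. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_\infty$ is the largest absolute entry. Unnumbered constants $c,C>0$ may change from line to line.

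## 2. Theoretical framework

### 2.1 Preliminaries

**Assumption 1 (Sampling).** The samples $(x_i,z_i)$ are independent and identically distributed, and $x_i$ has an arbitrary law $\mu$ on $\mathcal R$. They satisfy $z_i=u(x_i)+\epsilon_i$ with $|\epsilon_i|\le\bar\epsilon$. The bound $\bar\epsilon\ge0$ is known, and $u$ is an arbitrary measurable function.

A function $F$ *fits* an index set $I$ if $|F(x_i)-z_i|\le\bar\epsilon$ for all $i\in I$. In the **exact model**, the admissible interval at level $L$ is

$$U_L(x')=\{F(x'):\ [F]\le L,\ F\text{ fits }\{1,\dots,n\}\}.$$

If we know that $[u]\le L_H$, then $U_{L_H}(x')$ is the smallest set certain to contain $u(x')$.

An interval *misses* a new sample $(x',z')$ if it does not meet $[z'-\bar\epsilon,z'+\bar\epsilon]$. Without noise, this means that it does not contain $u(x')$.

**Problem 1 (Coverage without the constant).** Call a method *$\eta$-tight* if its interval lies in $U_{(1+\eta)L}(x')$ for every $L$ compatible with the data. Find the least worst-case miss probability of an $\eta$-tight method under Assumption 1.

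### 2.2 Taylor-based relaxations

The triples of a function with $[F]\le L$ satisfy the following relations, used in [3], where $a=x_j-x_i$:

$$
\begin{aligned}
|u_j-u_i-g_i^\top a-\tfrac12a^\top H_ia|&\le\tfrac L6\|a\|^3,\\
\|g_j-g_i-\tfrac12(H_i+H_j)a\|_\infty&\le\tfrac L4\|a\|^2,\\
\|H_j-H_i\|_\infty&\le L\|a\|.
\end{aligned}\tag{1}
$$

The **pairwise model** places latent triples at the samples and the query. It requires $|u_i-z_i|\le\bar\epsilon$ and imposes (1) on all ordered pairs. The **star model** keeps only the pairs that contain the query, and is Diona with every sample as a neighbour. In each model, $U_L(x')$ denotes the interval of feasible values at the query.

In the star model, a quadratic $P$ is feasible at $x'$ exactly when

$$|z_i-P(x_i)|\le\bar\epsilon+\tfrac L6\|x_i-x'\|^3\quad\text{for all }i.\tag{2}$$

Necessity is the first line of (1). For sufficiency, give $x_i$ the triple of $P$ plus a suitable constant.

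The star model can be arbitrarily looser than the other two. With noiseless zero values at $1-h,1,1+h\in\mathbb R$ and $x'=0$, its width has order $L/h^2$, while theirs has order $L$.

### 2.3 Self-calibration

For a finite index set $I$, define the *least constant* $\lambda(I)$ as follows.

- **Exact model:** the least $[F]$ over functions that fit $I$.
- **Pairwise model:** the least $L$ for which feasible triples exist on $I$.
- **Star model:** the least $L$ such that, for each centre $x'=x_j$ with $j\in I$, some quadratic satisfies (2) on $I$.

In each model, $\lambda$ is finite and nondecreasing in $I$, and $\lambda(I)\le[F]$ whenever $F$ fits $I$. Put $\lambda_n=\lambda(\{1,\dots,n\})$. The *self-calibrated interval* is

$$\hat U(x')=U_{(1+\eta)\lambda_n}(x').$$

In the exact model, the constants compatible with the data are precisely those with $L\ge\lambda_n$. Hence $\hat U$ is $\eta$-tight and contains the interval of every $\eta$-tight method. Problem 1 therefore asks for the worst-case miss probability of $\hat U$.

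If $\hat U$ misses sample $n+1$, then

$$\lambda_{n+1}>(1+\eta)\lambda_n.\tag{3}$$

The converse holds in the exact and pairwise models. We write $V_n$ for the miss probability conditional on the first $n$ samples.

## 3. Theoretical properties

The proofs are collected in the Appendix. We set

$$
\kappa=\begin{cases}C_D(1+1/\eta)&\text{in the exact and pairwise models, with }\eta>0,\\ p+2&\text{in the star model, with }\eta\ge0.\end{cases}
$$

The constant $C_D$ depends only on $D$, and in particular not on $\mathcal R$.

**Lemma 1 (Harmful deletions share a sample).** Let $J_1,\dots,J_N$ be subsets of a finite index set $I$, each satisfying

$$(1+\eta)\,\lambda(I\setminus J_m)<\lambda(I).$$

Then some index belongs to at least $N/\kappa$ of them.

In particular, at most $\kappa$ samples can each lower the least constant by a factor larger than $1+\eta$ when removed. This holds even when the value of that constant depends on every sample.

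**Theorem 1 (Distribution-free coverage).** Under Assumption 1, the following hold for all $n\ge1$.

(a) For every $r\ge1$,
$$\Pr\{\lambda_{n+r}>(1+\eta)\lambda_n\}\le\frac{\kappa r}{n+r}.$$
In particular, $\mathbb E V_n\le\kappa/(n+1)$.

(b) For every integer $\ell\ge1$, we have $\mathbb EV_n^\ell\le\ell!\,(\kappa/(n+1))^\ell$. Consequently, with probability at least $1-\delta$,
$$V_n\le\frac{2\kappa\log(2/\delta)}{n+1}.$$

In the exact model, part (a) is a joint statement. Outside the stated event, a single function with $[F]\le(1+\eta)\lambda_n$ fits the old samples and all $r$ new ones.

**Corollary 1 (Several calibrations).** Fix $M$ calibrations in advance, each with its own convex subregion and its own tolerance, at least $\bar\epsilon$. Each uses only the samples, and answers only the queries, in its subregion. Then the sum of their conditional miss probabilities satisfies Theorem 1(b) with $M\kappa$ in place of $\kappa$.

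Locally estimated constants are therefore covered, at a cost proportional to the number of regions.

**Theorem 2 (Optimality).** Let $D\ge2$ and $\bar\epsilon=0$.

(a) Consider the exact or the pairwise model. For every $n\ge18$ and $\eta\ge0$, there are a box $\mathcal R$, a polynomial $u$ and a finitely supported law $\mu$ such that
$$\mathbb EV_n\ge c\min\Big\{1,\frac{1+1/\eta}{n}\Big\}.$$
Here $c>0$ is absolute, and the minimum is $1$ when $\eta=0$.

(b) In the pairwise model, (a) holds on every fixed region. In the exact model on a fixed region, no bound $\mathbb EV_n\le C\eta^{-\omega}/n$ with $\omega<1$ holds for all $u$, $\mu$, $n$ and $\eta\in(0,1]$.

Theorems 1 and 2 solve Problem 1 for $D\ge2$, up to a factor depending only on $D$. With the worst case taken over regions, functions and sampling laws, the answer has order

$$\min\{1,(1+1/\eta)/n\}.$$

With noise, Theorem 1 concerns the next measurement. To reach the latent value, we require the noise to approach its bound.

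**Assumption 2 (Tight noise bound).** There is $c_0>0$ such that, almost surely and for all $0<\tau\le1$,
$$\Pr\{\epsilon_i>\bar\epsilon-\tau\mid x_i\}\ge c_0\tau,\qquad\Pr\{\epsilon_i<-\bar\epsilon+\tau\mid x_i\}\ge c_0\tau.$$

Let $\mathcal G=\{2^{-j}:j=0,\dots,\lfloor\log_2n\rfloor\}$. For $\rho\in\mathcal G$, let $\hat U^\rho$ be the self-calibrated interval computed with tolerance $\bar\epsilon+\rho$. Define the band

$$B_\tau(x)=\bigcap_{\rho\in\mathcal G}\Big(\hat U^\rho(x)+[-\rho-\tau,\rho+\tau]\Big).$$

**Theorem 3 (Latent coverage with adaptive width).** Let Assumptions 1 and 2 hold, in any of the three models.

(a) With probability at least $1-\delta$, simultaneously for all $\tau\in(0,1]$,
$$\mu\{x:u(x)\notin B_\tau(x)\}\le\frac{2\kappa(1+\log_2n)\log(2/\delta)}{c_0\,\tau\,(n+1)}.$$

(b) Suppose also that $\eta\le1$, that $\mathcal R=[0,1]^D$, that $\mu$ has a density at least $c_0$, and that $u$ is Hölder of order $\beta\in(0,3]$. For large $n$, with probability at least $1-1/n$,
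$$\sup_x\operatorname{width}B_\tau(x)\le2\tau+C\Big(\frac{\log n}{n}\Big)^{\beta/(\beta+D)}.$$
Here $C$ depends only on $D$, $\beta$, $c_0$ and the Hölder norm of $u$.

Take $\tau=(\log n)^2/n$. The band then covers every measurable function outside a set of measure $O(1/\log n)$, at any fixed confidence. Its width has the usual sup-norm rate for sharp-boundary models [11, 12]. Computing it requires none of $\beta$, the Hölder norm, $c_0$ or $\kappa$. Under Gaussian noise, by contrast, bands with this kind of coverage adapt only over a limited range of exponents [13].

## 4. Implementation notes

In the pairwise model, calibration is one linear program with $pn+1$ variables and $O(D^2n^2)$ constraints.

**Algorithm 1 (Self-calibrated inference).**

1. Minimise $L$ subject to $|u_i-z_i|\le\bar\epsilon$ and (1) for all pairs of samples. Call the result $\lambda_n$.
2. Given $x'$, add its latent triple and set $L=(1+\eta)\lambda_n$.
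3. Return the least and greatest feasible values at $x'$.

An infeasible query counts as a miss and is included in Theorem 1. Dropping constraints in steps 2 and 3, or overestimating $\lambda_n$, only enlarges the interval. Coverage therefore survives any neighbour selection at query time.

In the star model, calibration takes $n$ linear programs with $p+1$ variables, one centred at each sample. If Diona uses the resulting constant, its miss probability is at most $(p+2)/(n+1)$. This is below 1.2% at all the dimensions and sample sizes benchmarked in [3], provided that the sampling is independent. Our results do not cover the per-query estimate or the Sobol designs used there.

## 5. Comparison with other approaches

**Scenario theory.** The results of [5, 6, 7] bound the miss probability through the number of samples that determine the solution. Our star bound is an instance of that argument. By Theorem 2 with $\eta=0$, this number can be a fixed fraction of $n$ in the other two models. Lemma 1 replaces it.

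**Split conformal calibration.** Holding out data gives distribution-free coverage with explicit constants [14]. The admissible set then ignores the held-out samples, so the method is not $\eta$-tight in general.

**Counting mistakes.** By (3), an estimate kept above $L_0>0$ makes at most $\log(L_H/L_0)/\log(1+\eta)$ misses along any sequence of samples, when $[u]\le L_H$ and $L_0\le L_H$. This allows adaptive sampling. However, it depends on the unknown $L_H$, gives no bound at a specified $n$, and says nothing when $u$ is outside the class.

## 6. Conclusions and outlook

Enlarging the least constant compatible with the data is the best possible calibration among $\eta$-tight methods. Its worst-case miss probability has order $\min\{1,(1+1/\eta)/n\}$, with no smoothness assumption. The proof of Theorem 1 for the exact model on $\mathbb R^D$ also applies to every order of smoothness and to vector outputs with compact convex noise sets, since [9] holds in that generality.

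The coverage concerns values at queries drawn like the samples. It does not concern derivatives or adaptively chosen queries. The constant $C_D$ comes from [9] and is not numerically useful, so only the star bound currently gives a practical certificate. Explicit constants for the pairwise model, and the exact dependence on $\eta$ for the exact model on a fixed region, remain open.

## References

[1] M. Milanese, C. Novara, Set membership identification of nonlinear systems, *Automatica* 40 (2004) 957–975.

[2] J.-P. Calliess, S. J. Roberts, C. E. Rasmussen, J. Maciejowski, Lazily adapted constant kinky inference for nonparametric regression and model-reference adaptive control, *Automatica* 122 (2020) 109216.

[3] L. Sabug Jr., E. Kerrigan, Direct Inference on Admissible Sets (Diona), arXiv:2610.31526 (2026).

[4] J. W. Huang, S. Roberts, J.-P. Calliess, Lipschitz interpolation: non-parametric convergence under bounded stochastic noise, arXiv:2310.07039 (2023).

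[5] G. Calafiore, M. C. Campi, Uncertain convex programs: randomized solutions and confidence levels, *Math. Program.* 102 (2005) 25–46.

[6] B. Gärtner, E. Welzl, A simple sampling lemma: analysis and applications in geometric optimization, *Discrete Comput. Geom.* 25 (2001) 569–590.

[7] M. C. Campi, G. Calafiore, S. Garatti, Interval predictor models: identification and reliability, *Automatica* 45 (2009) 382–392.

[8] C. Fefferman, A sharp form of Whitney's extension theorem, *Ann. of Math.* 161 (2005) 509–577.

[9] C. Fefferman, A. Israel, G. K. Luli, Finiteness principles for smooth selection, *Geom. Funct. Anal.* 26 (2016) 422–477.

[10] C. Fefferman, B. Klartag, An example related to Whitney extension with almost minimal $C^m$ norm, *Rev. Mat. Iberoam.* 25 (2009) 423–446.

[11] A. P. Korostelev, A. B. Tsybakov, *Minimax Theory of Image Reconstruction*, Springer, 1993.

[12] M. Jirak, A. Meister, M. Reiß, Adaptive function estimation in nonparametric regression with one-sided errors, *Ann. Statist.* 42 (2014) 1970–2002.

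[13] T. T. Cai, M. Low, Z. Ma, Adaptive confidence bands for nonparametric regression functions, *J. Amer. Statist. Assoc.* 109 (2014) 1054–1070.

[14] V. Vovk, A. Gammerman, G. Shafer, *Algorithmic Learning in a Random World*, Springer, 2005.

[15] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970, Chapter VI.

[16] P. Erdős, R. Rado, Intersection theorems for systems of sets, *J. London Math. Soc.* 35 (1960) 85–90.

[17] C. Fefferman, The $C^m$ norm of a function with prescribed jets I, *Rev. Mat. Iberoam.* 26 (2010) 1075–1098.

## Appendix

### Results used from extension theory

There are constants $W\ge1$, $k^\#$ and $C^\#$, depending only on $D$, with the following properties.

**Fact A (Whitney extension [15]).** Triples on a finite set that satisfy (1) for all ordered pairs are the triples of a function on $\mathbb R^D$ with $[F]\le WL$.

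**Fact B (Finiteness principle for selection [9]).** Let $K_i$ be closed intervals attached to finitely many points $x_i\in\mathcal R$, and let $M>0$. Suppose that every set $S$ of at most $k^\#$ indices admits a function $G_S$ with $[G_S]\le M$ and $G_S(x_i)\in K_i$ for $i\in S$. Then some $G$ satisfies $[G]\le C^\#M$ and $G(x_i)\in K_i$ for all $i$.

The published statements use distinct points and the full $C^{2,1}(\mathbb R^D)$ norm. Three observations give the forms above.

- Since $\mathcal R$ is convex, Fact A replaces each $G_S$ by a function on $\mathbb R^D$.
- The dilation $G\mapsto r^3G(\cdot/r)$ preserves $[G]$ and, as $r\to0$, shrinks the points and their triples to zero. After a fixed cutoff, the full norm is bounded by a constant multiple of the seminorm bound.
- An intersection of intervals at a repeated point is determined by two of them.

The minimum defining $\lambda$ in the exact model is attained. To see this, subtract a Taylor polynomial from each term of a minimising sequence and apply Arzelà–Ascoli. The value vectors of the subtracted polynomials are bounded and lie in a closed subspace, so a subsequence converges to the value vector of a quadratic.

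### Proof of Lemma 1

*Exact and pairwise models.* In the exact model, put $|F|_I=[F]$. In the pairwise model, let $|F|_I$ be the least $L$ for which the triples of $F$ satisfy (1) on $I$. In both cases $|\cdot|_I$ is a seminorm and $|F|_I\le[F]$. By Fact A, $\lambda(I)$ is the minimum of $|F|_I$ over functions that fit $I$, and some minimiser has $[F]\le W\lambda(I)$.

Write $\lambda=\lambda(I)>0$. Choose such minimisers $F_*$ for $I$ and $F_m$ for $I\setminus J_m$. Let $q$ be the largest fraction of the sets $J_m$ that contain a common index, and put

$$\bar F=\frac1N\sum_{m=1}^NF_m.$$

We first claim that

$$|\bar F|_I\le\frac{\lambda}{1+\eta}+2qW\lambda.\tag{4}$$

In the exact model, convexity gives this without the last term. In the pairwise model, fix a pair of indices. If $J_m$ avoids the pair, then $F_m$ satisfies its relations at level $\lambda/(1+\eta)$. The remaining $F_m$, a fraction at most $2q$, satisfy them at level $W\lambda$. Averaging gives (4).

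The function $\bar F$ need not fit the data, so we correct it. For $S\subset I$ with $|S|\le k^\#$, set

$$G_S=\frac1N\sum_{m:\,J_m\cap S\ne\emptyset}(F_*-F_m).$$

The sum has at most $k^\#qN$ terms, so $[G_S]\le2k^\#qW\lambda$. Moreover, $\bar F+G_S$ is an average of copies of $F_*$ and of those $F_m$ with $J_m\cap S=\emptyset$. All of these fit $S$, and hence so does $\bar F+G_S$.

Apply Fact B with $K_i=z_i-\bar F(x_i)+[-\bar\epsilon,\bar\epsilon]$. It gives $G$ such that $\bar F+G$ fits $I$ and $[G]\le2C^\#k^\#qW\lambda$. Together with (4),

$$\lambda\le|\bar F+G|_I\le\frac\lambda{1+\eta}+2W(1+C^\#k^\#)\,q\lambda.$$

Therefore $q\ge1/\kappa$, with $C_D=2W(1+C^\#k^\#)$.

*Star model.* Choose a centre $j\in I$ that attains $\lambda(I)$. Each constraint in (2) defines a convex subset of $\mathbb R^p$. By Helly's theorem, some set $S$ of at most $p+1$ indices already requires the level $\lambda(I)$ at that centre. Thus $\lambda(S\cup\{j\})=\lambda(I)$. Every $J_m$ must then meet $S\cup\{j\}$, which has at most $p+2$ elements. ∎

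### Proof of Theorem 1 and Corollary 1

We use exchangeability as in [5, 6], and an induction in the style of the sunflower lemma [16].

(a) Let $I=\{1,\dots,n+r\}$. Consider the $r$-element sets $J\subset I$ with $(1+\eta)\lambda(I\setminus J)<\lambda(I)$. An index lies in at most $\binom{n+r-1}{r-1}$ of them, so Lemma 1 bounds their number by $\kappa\binom{n+r-1}{r-1}$. All $\binom{n+r}{r}$ subsets are equally likely to have this property, which gives the bound $\kappa r/(n+r)$. The bound on $\mathbb EV_n$ follows from (3).

(b) Call $J\subset I$ *bad in $I$* if

$$\lambda\big((I\setminus J)\cup\{j\}\big)>(1+\eta)\,\lambda(I\setminus J)\quad\text{for every }j\in J.$$

Let $b_\ell(I)$ count the bad sets of size $\ell$, so that $b_0(I)=1$.

Suppose that $\ell\ge1$ and $b_\ell(I)>0$. By monotonicity of $\lambda$, the bad sets of size $\ell$ satisfy the hypothesis of Lemma 1. Hence some $j$ lies in at least $b_\ell(I)/\kappa$ of them. If $J\ni j$ is bad in $I$, then $J\setminus\{j\}$ is bad in $I\setminus\{j\}$, because the complement is unchanged. Thus $b_\ell(I)\le\kappa\,b_{\ell-1}(I\setminus\{j\})$, and by induction $b_\ell(I)\le\kappa^\ell$.

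Now take $I=\{1,\dots,n+\ell\}$. By independence, (3) and exchangeability,

$$\mathbb EV_n^\ell\le\Pr\{\{n+1,\dots,n+\ell\}\text{ is bad in }I\}=\frac{\mathbb E\,b_\ell(I)}{\binom{n+\ell}\ell}\le\ell!\Big(\frac\kappa{n+1}\Big)^\ell.$$

Summing the exponential series gives $\mathbb E\exp\big((n+1)V_n/(2\kappa)\big)\le2$. Markov's inequality gives the tail bound.

For Corollary 1, Lemma 1 remains true when the samples outside a subregion are ignored. Each calibration therefore satisfies the moment bound, and Minkowski's inequality handles their sum. ∎

### Proof of Theorem 2

We build a chain of samples along a line. Two anchors force a prescribed change in the transverse curvature, and each completed link uses up part of the third derivative available for that change. An earlier example of dependence on many samples is given in [10].

**Step 1: the configuration.** Use orthonormal coordinates beginning with $s=(x^1+x^2)/\sqrt2$ and $t=(x^1-x^2)/\sqrt2$, where superscripts denote components. All points lie in the $(s,t)$-plane. Fix $k\ge1$ and small $\alpha,h,w>0$.

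For $j=0,\dots,2k$, *site $j$* consists of $(j-h,0)$, $(j,0)$ and $(j+h,0)$. It carries the values of $\alpha_j(s-j)^2/2$, where $\alpha_j=\alpha$ for odd $j$ and $\alpha_j=0$ for even $j$. Add the points $(0,\pm w)$ with value $0$, and $(2k,\pm w)$ with value $kw^2$. These four points and sites $0$ and $2k$ form the ten *anchors*. Let $u$ be a polynomial taking all these values.

Cutting off each parabola near its site gives a smooth $f_0(s)$ that takes all the values on the line, with $|f_0'''|\le C\alpha$. Fix $\alpha\le1/8$ so that $|f_0'''|\le1/2$. Call a site *complete* in a set $S$ if all three of its points belong to $S$.

**Claim.** *There is an absolute $c_1>0$ such that, for each $k$, we can choose $h$, $w$ and $\mathcal R$ with the following property. Suppose that $S$ contains the anchors, that $y=(j,0)\notin S$ with $j$ odd, and that sites $j-1,j,j+1$ are complete in $S\cup\{y\}$. Then*

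$$\lambda(S\cup\{y\})>(1+c_1/k)\,\lambda(S).\tag{5}$$

**Step 2: the claim in the pairwise model.** Let $T(S)\le2k\alpha$ be the total variation of $\alpha_j$ along the complete sites of $S$. We show that, as $h=w\to0$,

$$\lambda(S)\to\Lambda:=\frac{2k+T(S)}{4k}.\tag{6}$$

For the upper bound, let $a_j=\alpha_{j'}$, where $j'$ is the last complete site with $j'\le j$. Define $d_0=0$ and $d_{j+1}=d_j+2\Lambda-|a_{j+1}-a_j|$. These numbers increase, and $d_{2k}=2k$. Give every point at site $j$, including the adjacent anchors, the triple of

$$Q_j=\tfrac12a_j(s-j)^2+\tfrac12d_jt^2.$$

At an incomplete site, add an affine function with $O(h)$ coefficients to fit its at most two values. The relations within a site then hold with zero left side.

Between sites $i$ and $j$ at distance $d\ge1$, the three left sides of (1) have limits at most

$$\tfrac12\alpha d^2,\qquad\alpha d,\qquad\tfrac12(|a_i-a_j|+|d_i-d_j|)\le\Lambda d.$$

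Since $\Lambda\ge1/2$ and $\alpha\le1/8$, we obtain $\limsup\lambda(S)\le\Lambda$.

For the lower bound, take optimal triples. Adding the value relations from the centre of a complete site to its two neighbours gives $H_{ss}=\alpha_j+O(h)$. Likewise, $H_{tt}=O(w)$ at site $0$ and $H_{tt}=2k+O(w)$ at site $2k$. Every symmetric matrix satisfies

$$|H_{ss}|+|H_{tt}|=\max\{|H_{11}+H_{22}|,\,2|H_{12}|\}\le2\|H\|_\infty.$$

Summing the Hessian relation over consecutive complete sites gives $T(S)+2k-o(1)\le4k\lambda(S)$. This proves (6).

Adding $y$ raises $T$ by $2\alpha$. There are finitely many sets $S$, so (5) holds for small $h=w$.

**Step 3: reduction of the exact model to the line.** Define the norm

$$\nu(a,b)=\max_{|v|\le1}|av^3+3bv(1-v^2)|.$$

A symmetric trilinear form on Euclidean space has the same norm as its cubic form. Hence $\nu(a,b)$ is the norm of the tensor with cubic form $as^3+3bst^2$. With $b_0=\sqrt3/2$, it follows that

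$$\max\{|a|,|b|\}\le\nu(a,b)\le|a|+|b|/b_0.$$

There is an absolute $c_2>0$ such that

$$\nu(a,b)\le L\le2\quad\Longrightarrow\quad b\le b_0L-a/6-c_2a^2.\tag{7}$$

Indeed, $b\le LA(v)-aB(v)$ for $0<v<1$, where

$$A(v)=\frac1{3v(1-v^2)},\qquad B(v)=\frac{v^2}{3(1-v^2)}.$$

At $v_0=1/\sqrt3$ we have $A=b_0$, $A'=0$, $B=1/6$ and $B'>0$. Taking $v=v_0+\xi a$ with a small absolute $\xi>0$ gives (7).

Given $F$, put $f(s)=F(s,0)$ and $g(s)=\partial_t^2F(s,0)$. Then

$$\nu(f''',g')\le[F]\quad\text{almost everywhere}.\tag{8}$$

For smooth $F$, this follows by averaging the third derivatives in the directions $(v,\pm\sqrt{1-v^2})$. The general case follows by mollification.

For $S$ containing the anchors, let $\Lambda(S)$ be the least value of $\operatorname{ess\,sup}\nu(f''',g')$ subject to three conditions: $f$ fits the points of $S$ on the line, $g(0)=0$, and $g(2k)=2k$. Since $g'$ has mean one and $(f_0,s)$ is feasible, $1\le\Lambda(S)\le2$.

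Take $\mathcal R=[-1,2k+1]\times[-w,w]^{D-1}$. For fixed $h$, we have $\lambda(S)\to\Lambda(S)$ as $w\to0$:

- For the upper bound, mollify an optimal pair and restore its finitely many values by small smooth corrections. The function $f(s)+g(s)t^2/2$ fits $S$. Its third derivative is the tensor above, with $(a,b)=(f''',g')$, up to $O(w)$.
- For the lower bound, use (8). The anchors give $g(0)=O(w)$ and $g(2k)=2k+O(w)$, and an affine correction removes these errors.

**Step 4: the claim in the exact model.** Let $(f,g)$ be optimal for $S\cup\{y\}$, with value $L\in[1,2]$. Put $J=[j-1+h,j+1-h]$. Since the three sites are complete, $f,f',f''$ are $O(h)$ at both ends of $J$, and $f''(j)=\alpha+O(h)$. For small $h$, Cauchy–Schwarz gives

$$\int_Jf'''=O(h),\qquad\int_J(f''')^2\ge\tfrac12\big(2\alpha-O(h)\big)^2\ge\alpha^2.\tag{9}$$

By (7), $\int_Jg'\le b_0L|J|-c_2\alpha^2+O(h)$.

Without $y$, site $j$ prescribes only two equal values of size $O(h^2)$. We can therefore replace $f$ on $J$ by a function $\tilde f$ that has the same end triples, fits $S$, and satisfies $|\tilde f'''|\le Ch$ on $J$. Replace $g'$ on $J$ by $b_0(L-Ch)$ and integrate from $0$ to obtain $\tilde g$. The new pair still has $\nu\le L$. For a small absolute $h$,

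$$\tilde g(2k)\ge2k+c_2\alpha^2/2.$$

Let $\theta=2k/\tilde g(2k)\le1-c/k$. The pair $\theta(\tilde f,\tilde g)+(1-\theta)(f_0,0)$ is feasible for $S$. Hence

$$\Lambda(S)\le\theta L+(1-\theta)/2\le(1-c/k)L.$$

Choosing $w$ small gives (5).

**Step 5: part (a).** Suppose that $\eta\le c_1$, and take $k=\min\{n,\lfloor c_1/\eta\rfloor\}$. Give each point other than the anchors mass $1/(12n)$. The remaining mass is at least $1/2$, and we share it equally among the anchors.

Fix an odd $j$. The hypothesis of the claim asks that $y=(j,0)$ be unsampled and that at most 18 specified points be sampled. The first event has probability at least $11/12$. Conditional on it, take 18 disjoint groups of $\lfloor n/18\rfloor$ samples. Each group contains its assigned point with probability at least $c$, independently of the others. The hypothesis therefore holds with probability bounded below by an absolute constant.

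The next sample equals $y$ with probability $1/(12n)$, and (5) shows that it is then missed. Summing over the $k$ odd sites gives $\mathbb EV_n\ge ck/n$, as required.

For $\eta>c_1$, take three equally likely collinear points with value $0$. Add a fourth on the same line, with value $1$ and mass $1/n$. With probability at least $c/n$, the first three have been sampled and the fourth appears for the first time at step $n+1$. Then $\lambda_n=0<\lambda_{n+1}$.

**Step 6: part (b).** Dilating the locations multiplies all least constants by the same factor. We may therefore assume that the configuration lies in the interior of the region. This settles the pairwise model, which does not depend on the region.

For the exact model, fix a small $h=w$ and let $k$ be large. Let $S_0$ contain all points except the centres of odd sites. Let $Y$ contain the centres of the odd sites in $[k/2,3k/2]$.

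Functions of the form $f(s)+st^2/2$ show that $\lambda(S_0)\le1/b_0+Ch$ and $\lambda(S_0\cup Y)\le2$. For $S_0\subset S\subset S_0\cup Y$, integrating (7) and using (8) and (9) gives

$$2k\le2kb_0\lambda(S)-c_2\alpha^2|S\cap Y|+O(1).$$

For small $h$ and large $k$, it follows that $\lambda(S)\ge1$ and

$$\lambda(S_0\cup Y)\ge\lambda(S_0)+c.\tag{10}$$

Next we show that a single point has little effect. We use a slowly varying cutoff, in the spirit of [17]. Let $F$ be optimal for $S$, let $y\in Y$, and put $r=\|x-y\|$. Let $P$ collect the terms of the Taylor polynomial of $F$ at $y$ that involve a coordinate other than $s$. Then $G=f_0(s)+P$ fits all points on the line, and $[G]\le1/2$.

Since $F$ vanishes on the neighbouring even site, the triple of $G-F$ at $y$ is $O(1)$. Hence

$$\|\nabla^i(G-F)\|\le C(1+r)^{3-i},\qquad i=0,1,2.$$

Put $\psi=(1+r^2)^{-\gamma/2}\chi(r/k)$. Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$ and to $0$ beyond $1/3$. The function $F+\psi(G-F)$ fits $S\cup\{y\}$, because $\psi(y)=1$ and $\psi$ vanishes at the anchors. By Leibniz's rule, its third derivative has norm at most

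$$(1-\psi)\lambda(S)+\psi/2+C\gamma\psi+Ck^{-\gamma}.$$

For a small fixed $\gamma>0$, this yields

$$\lambda(S\cup\{y\})\le(1+Ck^{-\gamma})\lambda(S).\tag{11}$$

Spread mass $k^{-4}$ uniformly on $Y$ and the rest uniformly on $S_0$. With probability tending to one, the first $k^3$ samples occupy exactly $S_0$, and the first $k^7$ occupy $S_0\cup Y$. On this event, (10) and (11) show that the relative increments of $\lambda_n$ between these times sum to at least $c$, while each is at most $Ck^{-\gamma}$. Therefore

$$c\le\sum_{n=k^3}^{k^7}\int_0^{Ck^{-\gamma}}\Pr\{\lambda_{n+1}>(1+\eta)\lambda_n\}\,d\eta.$$

A bound $C\eta^{-\omega}/n$ with $\omega<1$ would make the right side $O(k^{-\gamma(1-\omega)}\log k)$. This tends to zero, a contradiction. ∎

### Proof of Theorem 3

(a) Let $V^\rho$ be the conditional miss probability of $\hat U^\rho$ at tolerance $\bar\epsilon+\rho$. Suppose that $u(x)\notin B_\tau(x)$. Then, for some $\rho$, the interval $\hat U^\rho(x)$ is empty or lies more than $\rho+\tau$ to one side of $u(x)$.

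If it is empty, every new sample at $x$ is missed. If it lies below $u(x)$, every new sample at $x$ with $\epsilon>\bar\epsilon-\tau$ is missed. The other side is symmetric. Assumption 2 now gives, for all $\tau\in(0,1]$,

$$c_0\tau\,\mu\{x:u(x)\notin B_\tau(x)\}\le\sum_{\rho\in\mathcal G}V^\rho.$$

Corollary 1 bounds the right side.

(b) We follow the standard argument for boundary models. Let $h=1/\lfloor(n/\log n)^{1/(\beta+D)}\rfloor$. Extend $u$ and convolve it at scale $h$ with a smooth kernel whose first and second moments vanish. This gives $F$ with

$$\sup|u-F|\le Ch^\beta,\qquad[F]\le Ch^{\beta-3}.$$

For large $n$, choose $\rho\in\mathcal G$ with $C_1h^\beta\le\rho<2C_1h^\beta$, where $C_1$ is a large constant. Then $F$ fits the data at tolerance $\bar\epsilon+\rho$, so the calibrated level is at most $2[F]$.

Divide $\mathcal R$ into cubes of side $h$, and each cube into $m^D$ equal subcubes. Choose $m=m(D)$ so that the oscillation of any quadratic on a subcube is at most half its maximum modulus on the cube.

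A sample falls in a given subcube with $\epsilon_i>\bar\epsilon-\rho$ with probability at least $c_0^2\rho(h/m)^D$. The same holds for $\epsilon_i<-\bar\epsilon+\rho$. For large $C_1$, this probability is at least $3\log n/n$. By a union bound, with probability at least $1-1/n$, every subcube contains a sample of each type.

On this event, fix $x$ and a feasible quadratic $P$ at $x$. In all three models, $P$ satisfies (2) with tolerance $\bar\epsilon+\rho$ and level $2[F]$. Let $\Delta$ be $P$ minus the Taylor polynomial of $F$ at $x$. For samples in the cube containing $x$,

$$|\Delta(x_i)-\epsilon_i|\le\bar\epsilon+2\rho+\tfrac12[F]\|x_i-x\|^3\le\bar\epsilon+Ch^\beta.$$

Each subcube therefore has a point where $\Delta\le Ch^\beta$ and a point where $\Delta\ge-Ch^\beta$. Applying this to the subcube where $|\Delta|$ is largest gives $\max|\Delta|\le2Ch^\beta$ on the cube.

Thus every point of $\hat U^\rho(x)$ lies within $Ch^\beta$ of $F(x)$. The width of $B_\tau(x)$ is then at most $2\tau+2\rho+Ch^\beta$, which is the stated bound. ∎
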